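# Describing a Cyclic Code by Forms on Another Cyclic Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a non-zero-locator code of length $m$ and distance $d_\ell$ completes the zeros of a cyclic code of coprime length to a run of length $\mu-1$, then $d\ge\mu/d_\ell$ (Zeh and Bezzateev). We replace $d_\ell$ by an invariant $\omega\le d_\ell$ defined by forms of arbitrary degree.

Outside a finite set of characteristics depending only on $m$, we prove $\omega=O(\sqrt m)$ for quadratic residue locators, and $\omega=O(\log^3m)$ with high probability for random locators of fixed rate. The latter gives a distance bound that is optimal up to the logarithmic factor. In every characteristic, and for $\mu\ge3m$, random locators give with high probability a bound that exceeds $\mu/d_\ell$ by a power of $m$.

## I. Introduction

Most lower bounds on the minimum distance $d$ of a cyclic code look for additive structure in its defining set. The BCH bound uses an arithmetic progression. The Hartmann–Tzeng (HT) bound [1], the Roos bound [2] and the shifting method of van Lint and Wilson [3] use sumsets. Further configurations were treated by Betti and Sala [4], Piva and Sala [5] and Qiu, Fang and Fu [6], and by Boston [7] with algebraic geometry.

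Zeh and Bezzateev [8], [9] considered zeros that follow a pattern of period $m$ through $\mu-1$ consecutive positions. The pattern defines a second cyclic code, the *non-zero-locator code*, and its distance $d_\ell$ gives $d\ge\mu/d_\ell$. Zeh, Wachter-Zeh, Gadouleau and Bezzateev [10] obtained $(\mu+\nu)/d_\ell$ and $\mu/d_\ell+\nu$ when $\nu$ suitably shifted sequences vanish as well. Ling and Özkaya [11] combined the method with the Roos bound.

For a typical pattern, $d_\ell$ is almost linear in $m$. Each period then contains on the order of $m$ zeros but adds very little to $\mu/d_\ell$. We keep the hypothesis of [8], regard a word of the locator code as a linear form, and admit forms of higher degree. This gives the following results.

1. For every locator code and in every characteristic, $d\ge\mu/\omega$ with $\omega\le d_\ell$ (Theorem 2).
2. A restricted isometry condition on the pattern bounds $\omega$ in all but finitely many characteristics (Theorem 3). The exceptions do not depend on the code or on $\mu$. Outside them, quadratic residue patterns give $d=\Omega(\mu/\sqrt m)$, while $\mu/d_\ell<2\mu/m$. Random patterns of fixed density give $d=\Omega(\mu/\log^3m)$ with high probability, and no bound from these zeros can exceed $\mu$.
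3. In every characteristic, including two, a random pattern of fixed density gives with high probability $d=\Omega(m^{\gamma}\mu/m)$ for all $\mu\ge3m$. Here $\gamma>0$ depends on the density (Theorem 4).

For random patterns of prime period and code length at least $3\mu$, we also show that the zeros in question give only $\lceil\mu/m\rceil(\log m)^{O(1)}$ under the BCH, HT and shifting bounds, the Roos bound for progressions, and $\mu/d_\ell$ (Proposition 1).

Section II fixes notation and states the tools we quote. Section III introduces the forms and proves the main theorem. Section IV constructs forms of small weight and compares the bounds. Section V lists open questions.

## II. Preliminaries

Let $q$ be a power of a prime $p$ and let $\mathbb K$ be the algebraic closure of $\mathbb F_p$. Throughout, $\mathcal C$ is a nonzero $q$-ary cyclic code of length $n$ and minimum distance $d$. The code $\mathcal L$ is a nonzero cyclic code of length $m\ge2$ and minimum distance $d_\ell$ in the same characteristic. We always assume
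$$p\nmid nm,\qquad \gcd(n,m)=1,$$
and we fix $\alpha,\beta\in\mathbb K$ of orders $n$ and $m$.

Extending scalars does not change $d_\ell$, so we take $\mathcal L$ over $\mathbb K$. Its *pattern* $S\subseteq\mathbb Z_m$ is the complement of its defining set. The vectors
$$v_l=(\beta^{-ls})_{s\in S},\qquad l\in\mathbb Z_m,$$
are the columns of a generator matrix of $\mathcal L$.

**Definition 1 (Non-Zero-Locator Code, [8]).** The code $\mathcal L$ is a non-zero-locator code of $\mathcal C$, with integer parameters $e$ and $\mu\ge2$, if $c(\alpha^{j+e})a(\beta^j)=0$ for all $c\in\mathcal C$, $a\in\mathcal L$ and $0\le j\le\mu-2$. Equivalently,
$$c(\alpha^{j+e})=0\quad\text{for all }c\in\mathcal C\text{ and all }0\le j\le\mu-2\text{ with }j\bmod m\in S.\tag{1}$$

**Theorem 1 (Zeh–Bezzateev Bound, [8]).** If (1) holds, then $d\ge\lceil\mu/d_\ell\rceil$.

A *random pattern of density* $\rho$ contains each residue independently with a fixed probability $\rho\in(0,1)$. "With high probability" refers to $m\to\infty$. Implied constants depend at most on $\rho$, and logarithms are natural.

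We use two theorems on plurisubharmonic (psh) functions.

- **Minimum principle** (Kiselman [12]). Let $O\subseteq\mathbb R^r$ be open and convex. If $h(z,\tau)$ is psh on $\mathbb C^k\times(O+\mathrm i\mathbb R^r)$ and independent of $\operatorname{Im}\tau$, then $\inf_\tau h(z,\tau)$ is psh or identically $-\infty$.
- **Existence theorem** (Bombieri [13], Hörmander [14, Theorem 4.4.4]). If $\psi$ is psh on $\mathbb C^r$ and $\mathrm e^{-\psi}$ is integrable near $0$, then there is an entire function $f$ with $f(0)=1$ and $\int|f|^2\mathrm e^{-\psi}(1+\|z\|^2)^{-3r}<\infty$.

We also use two standard facts. First, $\log(f_1+f_2)$ is psh if $\log f_1$ and $\log f_2$ are. Second, a psh function extends across a proper analytic subset near which it is locally bounded above.

## III. Non-Zero-Locator Forms

The words of $\mathcal L$ are the vectors $(P(v_l))_l$, where $P$ is a linear form in variables $z_s$, $s\in S$. We extend the Hamming weight to forms of any degree.

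**Definition 2 (Locator System).** The *weight* of a nonzero form $P\in\mathbb K[z_s:s\in S]$ is
$$\operatorname{wt}(P)=\sum_{l\in\mathbb Z_m}\deg_\lambda P(z+\lambda v_l)=\sum_{l\in\mathbb Z_m}\bigl(\deg P-\operatorname{mult}_{v_l}P\bigr).$$
A *locator system* consists of a nonempty set $S'\subseteq S$ and, for each $g\in S'$, a form $P_g$ of positive degree in the variables $z_s$, $s\in S'$, in which the monomial $z_g^{\deg P_g}$ occurs. We put
$$\omega=\omega(\mathcal L)=\inf\ \max_{g\in S'}\frac{\operatorname{wt}(P_g)}{\deg P_g},$$
where the infimum runs over all locator systems.

The two expressions for the weight agree because $P(z+\lambda v)=\lambda^{\deg P}P(v+z/\lambda)$. Comparing multiplicities with degrees is the idea behind Seshadri constants [15], which Hansen [16] applied to evaluation codes.

As in [8], we count zeros and poles of a rational function. Let $c(x)=\sum_{i\in\mathcal Y}c_ix^i\in\mathcal C$ have weight $|\mathcal Y|=d$, and put $u_j=c(\alpha^{j+e})$. For $s\in S$ let
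$$F_s(x)=\sum_{j\ge0,\ j\equiv s\ (m)}u_jx^j.$$
Summing geometric series gives
$$\mathbf F(x)=(F_s(x))_{s\in S}=\frac1m\sum_{l\in\mathbb Z_m}\sum_{i\in\mathcal Y}\frac{c_i\alpha^{ie}}{1-\alpha^i\beta^lx}\,v_l.\tag{2}$$
The $md$ poles in (2) are distinct because $\gcd(n,m)=1$. In particular, no $F_s$ is zero.

**Theorem 2 (Minimum Distance).** We have $\omega\le d_\ell$. If (1) holds, then
$$d\ge\left\lceil\frac{\mu}{\omega}\right\rceil.$$

*Proof.* Take the linear form $P$ of a minimum weight word of $\mathcal L$. Let $S'$ index the variables that occur in it, and put $P_g=P$ for all $g\in S'$. This shows $\omega\le d_\ell$.

Now take any locator system. The order of $F_s$ at $x=0$ is congruent to $s$ modulo $m$, so a unique $g\in S'$ has the least order. Let $D=\deg P_g$. In $P_g(\mathbf F)$, the term $F_g^D$ has smaller order than every other term. Hence $P_g(\mathbf F)\ne0$.

Each $F_s$ vanishes to order at least $\mu-1$ at $0$ by (1), and it vanishes at $\infty$ by (2). Thus $P_g(\mathbf F)$ has at least $D\mu$ zeros, counted with multiplicity.

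Near the pole $(\alpha^i\beta^l)^{-1}$ we have $\mathbf F=z(x)+\lambda(x)v_l$, where $z$ is regular and $\lambda$ has a simple pole. So $P_g(\mathbf F)$ has pole order at most $\deg_\lambda P_g(z+\lambda v_l)$ there, and at most $d\operatorname{wt}(P_g)$ poles in total. Therefore $D\mu\le d\operatorname{wt}(P_g)$. ∎

**Example 1 (A Cubic Form for Period Seven).** Let $m=7$ and $S=\{1,5,6\}$, and write $X=z_5$, $Y=z_6$, $Z=z_1$. Each bracket in
$$P=(X^3-YZ^2)+(Y^3-ZX^2)+(Z^3-XY^2)$$
vanishes at all $v_l$, and the gradient of $P$ vanishes at $v_0=(1,1,1)$. So $\operatorname{wt}(P)\le1+6\cdot2=13$. All three cubes occur in $P$, and hence
$$d\ge\lceil3\mu/13\rceil.$$

For $p\ne2,7$, Theorem 1 gives only $\lceil\mu/5\rceil$. Indeed, up to nonzero factors, a maximal minor of the generator matrix is a sum of three distinct seventh roots of unity. In characteristic zero such a sum has norm $1$ or $8$, so $d_\ell=5$.

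The constant $3/13$ is optimal for ternary codes. Let $N\equiv1\pmod{21}$ and $n=13N$, and choose $\alpha$ so that $\alpha^N$ is a root of $x^3-x-1$. The word
$$c(x)=(x+x^3+x^9)\sum_{i=0}^{N-1}x^{13i}$$
has weight $3N$. It vanishes at $\alpha^j$ when $N\nmid j$, and also when $j/N\in\{-4,0,1,3\}$. The cyclic code it generates therefore satisfies (1) with $e=1-6N$ and $\mu=13N$.

## IV. Beating the Known Bounds Using Forms of High Degree

### A. Patterns with a Restricted Isometry

We construct a psh function with prescribed singularities, turn it into polynomials by Bombieri's method [13], and reduce these modulo $p$. For orthonormal vectors, the function below is a partial Legendre transform in the sense of [12]. The lemma shows that it remains psh under a much weaker condition. A vector is *$t$-sparse* if it has at most $t$ nonzero entries.

**Lemma 1.** Let $t$ be an integer with $2\le2t\le m$, and let $w_1,\dots,w_m\in\mathbb C^k$ satisfy
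$$\|f\|^2\le\Bigl\|\sum_if_iw_i\Bigr\|^2\le\kappa\|f\|^2\quad\text{for all $2t$-sparse }f\in\mathbb C^m.\tag{3}$$
Let $E$ be the union of the subspaces spanned by $t$ of the $w_i$, and let $0<J<(t+1)/\kappa$. Then there is a psh function $\phi$ on $\mathbb C^k$, finite and continuous outside $E$, such that

- (a) $\phi(z)\le J\log\|z\|^2$ and $\phi(\lambda z)=\phi(z)+J\log|\lambda|^2$ for $\lambda\in\mathbb C^*$;
- (b) $\phi(z)\le(J-1)\log\|z-w_i\|^2+\mathrm{const}$ near each $w_i$.

*Proof.* For $z\ne0$ and $a\in\mathbb R^m_{\ge0}$ put
$$G(a)=\mathbf 1+\sum_i(\mathrm e^{a_i}-1)w_iw_i^*,\qquad Q(z,a)=z^*G(a)^{-1}z,$$
$$h(z,a)=J\log Q(z,a)+\sum_ia_i,$$
where $\mathbf 1$ is the identity matrix. For $z\notin E$, let $\phi(z)$ be the infimum of $h(z,a)$ over all $t$-sparse $a\ge0$.

*Step 1: a fixed support.* Suppose that $a$ is supported on a set $I$ with $|I|\le2t$. Let $V$ be the matrix with columns $w_i$, $i\in I$. Put $A=\operatorname{diag}(\mathrm e^{a_i})_{i\in I}$ and $R=\mathbf 1-(V^*V)^{-1}$. By (3), $0\le R\le(1-1/\kappa)\mathbf 1$.

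Write $z=V\xi+z'$ with $V^*z'=0$. From $Gz'=z'$ and $GV=V(A-R)V^*V$ we obtain
$$Q(z,a)=\|z'\|^2+\xi^*(A-R)^{-1}\xi.\tag{4}$$
This formula extends $Q$ smoothly to the open convex set $O=\{a\in\mathbb R^I:\mathrm e^{a_i}>1-1/\kappa\text{ for all }i\}$, which contains $\mathbb R^I_{\ge0}$.

We claim that $\log Q(z,\operatorname{Re}\tau)$ is psh in $(z,\tau)$. Put $T=\operatorname{diag}(\mathrm e^{-\tau_i/2})$, $\eta=T\xi$ and $B=TR^{1/2}$. These depend holomorphically on $(z,\tau)$, and $\|B\|<1$ in the operator norm. The second term of (4) equals
$$N=\eta^*(\mathbf 1-BB^*)^{-1}\eta.$$
Now $N\le1$ if and only if $\eta\eta^*+BB^*\le\mathbf 1$, that is, if and only if the matrix $(\eta\mid B)$ has norm at most $1$.

Restrict to an analytic disc, and let $f$ be a polynomial with $\log N\le2\operatorname{Re}f$ on its boundary. The holomorphic matrix $(\mathrm e^{-f}\eta\mid B)$ has norm at most $1$ on the boundary, hence also inside. So $\log N\le2\operatorname{Re}f$ inside, and $\log N$ is psh. Since $\log\|z'\|^2$ is psh, the claim follows.

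Consequently $h(z,\cdot)$ is convex on $O$. By the minimum principle for the open orthant, and by continuity in $a$, the function
$$\phi_I(z)=\inf_{a\in\mathbb R^I_{\ge0}}h(z,a)$$
is psh or identically $-\infty$.

*Step 2: few coordinates are active.* For any $a\ge0$ put $y=G(a)^{-1}z$. Then
$$\frac{\partial h}{\partial a_i}=1-\frac{J\mathrm e^{a_i}|w_i^*y|^2}{Q},\qquad Q=\|y\|^2+\sum_i(\mathrm e^{a_i}-1)|w_i^*y|^2.$$
If $|I|=t+1$, the upper bound in (3) gives $\sum_{i\in I}|w_i^*y|^2\le\kappa\|y\|^2$. Hence $\sum_{i\in I}\mathrm e^{a_i}|w_i^*y|^2\le\kappa Q$. Since $J\kappa<t+1$, the set
$$I(z,a)=\{i:\partial h/\partial a_i\le0\}$$
has at most $t$ elements.

*Step 3: all minimizers have the same active set.* Let $z\notin E$. By (4), $Q\ge\operatorname{dist}(z,E)^2$ for $t$-sparse $a$. So the infimum defining $\phi(z)$ is attained, the minimizers are bounded locally uniformly in $z$, and $\phi$ is continuous.

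Let $a$ be a minimizer. The partial derivatives vanish on its support, which therefore lies in $I(z,a)$. None of them is negative on $I(z,a)$, since we could otherwise increase that coordinate and remain $t$-sparse. Thus the gradient is nonnegative and vanishes exactly on $I(z,a)$.

Let $a'$ be a second minimizer and put $I=I(z,a)\cup I(z,a')$, so that $|I|\le2t$. By convexity, both $a$ and $a'$ minimize $h$ on $\mathbb R^I_{\ge0}$, and $h$ is constant on the segment between them. Write $\nabla$ for the gradient in the coordinates $I$. The convex function $x\mapsto h(z,x)-\nabla h(z,a)\cdot x$ attains its minimum over the open set $O$ at $a$, and it has the same value at $a'$. Hence $\nabla h(z,a')=\nabla h(z,a)$, and so $I(z,a)=I(z,a')$. Call this set $I(z)$.

*Step 4: conclusion.* Fix $z_0\notin E$. For $z$ close to $z_0$, every minimizer is supported on $I(z_0)$. Otherwise a limit of minimizers would be a minimizer for $z_0$ with $\partial h/\partial a_i=0$ for some $i\notin I(z_0)$. So $\phi=\phi_{I(z_0)}$ near $z_0$, and $\phi$ is psh outside $E$.

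The homogeneity in (a) is clear, and $a=0$ gives the inequality. In particular $\phi$ extends, by upper limits, to a psh function on $\mathbb C^k$.

For (b), put $\delta=\|z-w_i\|$. Choose $\mathrm e^{a_i}=1+\delta^{-2}$ and let the other coordinates be zero. Then $Q(w_i,a)\le\delta^2$ and $Q(z-w_i,a)\le\delta^2$, so $Q(z,a)\le4\delta^2$. This gives $\phi(z)\le J\log(4\delta^2)+\log(1+\delta^{-2})$. Both (a) and (b) pass to the extension. ∎

Let $\zeta=\exp(2\pi\mathrm i/m)$.

**Theorem 3 (Restricted Isometry Bound).** Let $2\le2t\le m$. Suppose there are real weights $\theta_s\ge0$ such that the vectors $w_l=(\theta_s\zeta^{-ls})_{s\in S}$, $l\in\mathbb Z_m$, satisfy (3). Then there is a finite set of primes, depending only on these data, such that $\omega\le\kappa m/t$ for every $p$ outside it. For such $p$, (1) implies
$$d\ge\frac{t}{\kappa}\cdot\frac{\mu}{m}.$$

*Proof.* Let $S'=\{s:\theta_s>0\}$ and $k=|S'|$, and work in $\mathbb C^{S'}$. By (3), $k\ge2$. Fix $J$ with $t/\kappa<J<(t+1)/\kappa$ and take $\phi$ from Lemma 1.

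Let $g\in S'$. We first show that the unit vector $\varepsilon_g$ is not in $E$. Suppose that $\varepsilon_g=\sum f_lw_l$ with $f$ a $t$-sparse vector. The map $\operatorname{diag}(\zeta^{-s})$ sends $w_l$ to $w_{l+1}$ and multiplies $\varepsilon_g$ by $\zeta^{-g}$. By (3), the cyclic shift of $f$ equals $\zeta^{-g}f$. So $f$ has $m>t$ nonzero entries, a contradiction.

For a large integer $N$, apply the existence theorem to $N\phi$ on the affine hyperplane $z_g=1$, with origin $\varepsilon_g$. By (a), the resulting function $f$ satisfies $\int|f|^2\|z\|^{-2NJ-6k}<\infty$. It is therefore a polynomial of degree at most $D=\lfloor NJ\rfloor+3k$.

Let $w_l'$ be the multiple of $w_l$ in the hyperplane. By (a) and (b), $|f|^2\|z-w_l'\|^{-2N(J-1)}$ is integrable near $w_l'$. So $f$ has multiplicity at least $N(J-1)-k$ at $w_l'$.

Homogenize $f$ to degree $D$ and rescale the variables by the $\theta_s$. We obtain a complex form that contains $z_g^D$ and has multiplicity at least $D-N-4k$ at every point $(\zeta^{-ls})_{s\in S'}$.

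These multiplicity conditions are linear equations over $\mathbb Z[\zeta]$ in the coefficients. Hence there is such a form over $\mathbb Z[\zeta]$ in which the coefficient of $z_g^D$ is a positive integer $N_g$. If $p\nmid m\prod_gN_g$, the homomorphism $\mathbb Z[\zeta]\to\mathbb K$ with $\zeta\mapsto\beta$ turns these forms into a locator system. It satisfies
$$\frac{\operatorname{wt}(P_g)}{D}\le\frac{m(N+4k)}{NJ}.$$
For a sufficiently large $N$, chosen independently of $p$, this is at most $\kappa m/t$. Theorem 2 completes the proof. ∎

**Corollary 1 (Quadratic Residue Code as Locator).** Let $m\ge29$ be prime and let $S$ be the set of nonzero squares. For all $p$ outside a finite set depending only on $m$, (1) implies
$$d\ge\frac13\left\lfloor\frac{\sqrt m-1}{4}\right\rfloor\frac{\mu}{m},\qquad\text{whereas}\qquad\frac{\mu}{d_\ell}=\frac{2\mu}{m+3}.$$

*Proof.* Take equal weights with $\|w_l\|=1$. Quadratic Gauss sums give $|w_l^*w_{l'}|\le1/(\sqrt m-1)$ for $l\ne l'$. Let $t=\lfloor(\sqrt m-1)/4\rfloor$. By Gershgorin's theorem, the Gram matrix of any $2t$ of the vectors has its eigenvalues in $[1/2,3/2]$. After rescaling, (3) holds with $\kappa=3$.

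By Chebotarëv's theorem [17], all minors of $(\zeta^{ij})$ are nonzero for prime $m$. So $\mathcal L$ is maximum distance separable for all but finitely many $p$, and then $d_\ell=(m+3)/2$. ∎

**Corollary 2 (Random Code as Locator).** With high probability, a random pattern of density $\rho$ has $\omega=O(\log^3m)$ for all $p$ outside a finite set depending only on $m$ and $\rho$. In that case (1) implies
$$d=\Omega\bigl(\mu/\log^3m\bigr).$$

*Proof.* Haviv and Regev [18, Theorem 3.7] proved the following for large $m$ and $t$. Some number $O(t\log^2t\log m)$ of independent uniformly random rows of the Fourier matrix of order $m$, suitably scaled, preserves with high probability the squared norms of all $2t$-sparse vectors up to a factor $1\pm\frac12$.

Choose $t$ of order $m/\log^3m$ so that at most $\rho m/2$ rows are drawn. With high probability $|S|\ge\rho m/2$. Given $|S|$, we can generate $S$ by drawing the rows first and then completing the set of their indices uniformly at random. Take $\theta_s^2$ proportional to the number of times row $s$ was drawn, and apply Theorem 3 with $\kappa=3$. Finally, fix one admissible choice of weights for each pattern that has one, and take the union of the exceptional sets. ∎

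Condition (1) prescribes fewer than $\mu$ zeros. By the Singleton bound, applied over a field containing $\alpha$, it cannot imply more than $d\ge\mu$. So Corollary 2 is optimal up to a factor $O(\log^3m)$.

### B. Random Patterns in Every Characteristic

The preceding results may exclude any given small prime. For a prescribed $p$ we use determinantal forms instead.

For $W\subseteq\mathbb Z_m\setminus\{0\}$, consider block matrices $M=(M_{ab})_{a,b\in\mathbb Z_m}$ over $\mathbb K$, with square blocks of any common size $\nu$. We require that every $M_{aa}$ is invertible and that $M_{ab}=0$ for $a-b\notin W\cup\{0\}$. Let $H(W)$ be the infimum of $\operatorname{rank}(M)/\nu$. This is the fractional Haemers bound [19], [20] of a circulant digraph.

Clearly $1\le H(W)\le m$, and $H$ does not increase when $W$ grows. Moreover,
$$H(W\cap W')\le H(W)H(W'),\qquad H(W)\le(2|X|+1)\,H(W\cup X).\tag{5}$$
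The first inequality is the usual product argument (compare [20]): the matrix $(M_{ab}\otimes M'_{ab})$ is a submatrix of $M\otimes M'$. For the second, colour $\mathbb Z_m$ greedily with $2|X|+1$ colours so that residues with difference in $X$ get different colours. Then replace the blocks between different colours by zero.

Let $\overline W$ be the complement of $W$ in $\mathbb Z_m\setminus\{0\}$, and put $W_g=(S-g)\setminus\{0\}$. The next lemma gives one bound that is good when $H$ is small and another that is good when $H$ is large.

**Lemma 2.** Assume (1). Let $h_+,h_-\ge1$ satisfy $H(W_g)\le h_+$ and $H(\overline{W_g})\ge h_-$ for all $g\in\mathbb Z_m$. Then

- (a) $d\ge\mu/h_+$;
- (b) $d\ge\sqrt{h_-}\,\mu/(20m)$, provided that $\mu\ge3m$.

*Proof.* (a) For $g\in S$ and a matrix $M$ admissible for $W_g$, put $P_g=\det(z_{g+a-b}M_{ab})$. This form has degree $m\nu$, involves only variables indexed by $S$, and contains $z_g^{m\nu}$. At $z=v_l$, the matrix is $M$ with rescaled rows and columns. So $\deg_\lambda P_g(z+\lambda v_l)\le\operatorname{rank}M$. Hence $\omega\le h_+$, and Theorem 2 applies.

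(b) Let $u_j$ be as in Section III, for all $j\in\mathbb Z$. It is a sum of $d$ geometric sequences, so every matrix of the form $(u_{x+y})_{x,y}$ has rank at most $d$. Put $r=\lfloor(\mu-m)/(2m)\rfloor$. Then $r\ge\mu/(5m)$, and it suffices to prove $d\ge r\sqrt{h_-}/4$.

Consider the Hankel matrices $U_j=(u_{j+m(i+l)})_{0\le i,l<r}$. For $1\le j\le3m-2$, all their indices lie in $[0,\mu-2]$. In this range, $U_j=0$ whenever $j\bmod m\in S$.

Let $\nu$ be the largest rank of $U_j$ for $m\le j<2m$, attained at $j=g$. Suppose first that $\nu\ge r/(4\sqrt{h_-})$. Choose an invertible $\nu\times\nu$ submatrix of $U_g$, and keep the same rows and columns in every block of $(U_{g+a-b})_{0\le a,b<m}$. The result is admissible for $\overline{W_g}$ and has rank at most $d$. So $d\ge\nu h_-\ge r\sqrt{h_-}/4$.

Now suppose that $\nu<r/(4\sqrt{h_-})$. Let a polynomial $\Lambda=\sum\lambda_ly^l$ act on sequences by $(\Lambda u)_j=\sum\lambda_lu_{j-lm}$. For $m\le j<2m$, the first $\nu+1$ columns of $U_j$ are dependent. So for every residue $s$ there is a polynomial $\Lambda_s$ with $\Lambda_s(0)=1$ and $\deg\Lambda_s\le\nu$ such that
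$$(\Lambda_su)_j=0\quad\text{for }j\equiv s\ (m),\quad(\nu+1)m\le j<(r+1)m.$$

These recurrences cannot hold for all larger $j$. Indeed, on each residue class $u$ is a sum of $d$ nonzero geometric sequences with distinct ratios. A class in $S$ has $2r$ consecutive zero terms, so $d>2r>\nu$.

Let $j^*$ be the least $j\ge(\nu+1)m$ with $(\Lambda_{j\bmod m}u)_j\ne0$. Then $j^*\ge(r+1)m$. Put
$$K=\lceil\sqrt{h_-}/2\rceil\le m,\qquad r'=r-(2K-1)\nu>r/2.$$
Let $\Lambda$ be the product of the $\Lambda_s$ over the distinct residues of $j^*-K+1,\dots,j^*+K-1$, and put $u'=\Lambda u$. Each $\Lambda/\Lambda_s$ has constant term $1$ and degree at most $(2K-2)\nu$. Therefore $u'_{j^*}\ne0$, while $u'_j=0$ for all $j$ in these residue classes with $((2K-1)\nu+1)m\le j<j^*$.

We finish as in the shifting method [3]. Let $x$ and $y$ run through the $Kr'$ integers $a+mi$ with $0\le a<K$ and $0\le i<r'$. The matrix $(u'_{j^*+x-y})$ vanishes for $x<y$ and has a nonzero diagonal. Since $u'$ is a combination of the same $d$ geometric sequences as $u$, we get $d\ge Kr'\ge r\sqrt{h_-}/4$. ∎

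**Theorem 4 (Arbitrary Characteristic).** Let $0<\rho<1$ and $b=\lfloor1/\rho\rfloor$. There is a constant $c_\rho>0$ such that, for every $m\ge2$ and every prime $p\nmid m$, a random pattern of density $\rho$ has the following property with probability at least $1-2/m-(1-\rho)^m$. Every cyclic code in characteristic $p$, of length coprime to $pm$, that satisfies (1) with $\mu\ge3m$ has
$$d\ge c_\rho\left(\frac{m}{\log m}\right)^{1/(2b+1)}\frac{\mu}{m}.$$

The exponent is $1/3$ for $\rho>1/2$, and $1/5$ for a uniformly random pattern.

*Proof.* Let $W$ be a random subset of $\mathbb Z_m\setminus\{0\}$ of density $\rho$. Let $h_+$ be the largest number with $\Pr[H(W)\ge h_+]\ge m^{-2}$. Let $h_-$ be the smallest number with $\Pr[H(\overline W)\le h_-]\ge m^{-2}$. Every $W_g$ is distributed as $W$. By the union bound, with the stated probability $S$ is nonempty and the hypotheses of Lemma 2 hold.

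We compare $h_+$ with $h_-$ by a sequential coupling in the manner of Marton [21]. Let $Y_0$ have the law of $W$ conditioned on $H(W)\ge h_+$. Let $Y_1,\dots,Y_b$ each have the law of $W$ conditioned on $H(\overline W)\le h_-$. Each of these laws has relative entropy at most $2\log m$ with respect to that of $W$.

Let $\pi_{i,x}$ be the conditional probability that $x\in Y_i$, given $Y_i\cap\{1,\dots,x-1\}$. The chain rule and Pinsker's inequality give
$$\sum_x\mathbb E\,(\pi_{i,x}-\rho)^2\le\log m.\tag{6}$$

Generate the sets together, for $x=1,\dots,m-1$ in turn. Place arcs of lengths $\pi_{0,x},\dots,\pi_{b,x}$ consecutively around a circle of length one. Draw a new uniform point on the circle, and put $x$ into $Y_i$ if the $i$th arc contains it. Each $Y_i$ then has the required law.

Let $X$ be the set of nonzero residues that lie in no $Y_i$. If $x\in X$, then $\pi_{i,x}<1/(b+1)$ for some $i$. Put $\delta=\rho-1/(b+1)>0$. By (6), $\mathbb E|X|\le(b+1)\delta^{-2}\log m$. Fix an outcome in which $|X|$ obeys this bound. Since $\overline{Y_1}\cap\dots\cap\overline{Y_b}\subseteq Y_0\cup X$, (5) gives
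$$h_+\le H(Y_0)\le(2|X|+1)\prod_{i=1}^bH(\overline{Y_i})=O(h_-^b\log m).$$

Put $\sigma=dm/\mu$. Lemma 2 says that $m\le\sigma h_+$ and $h_-\le400\sigma^2$. Hence $m=O(\sigma^{2b+1}\log m)$. ∎

### C. Comparison with Known Bounds

We compare the bounds on the same set of zeros,
$$Z=\{0\le j\le\mu-2:\ j\bmod m\in S\}\subseteq\mathbb Z_n.$$
This is the exact defining set of a cyclic code whenever $n\mid q-1$.

The *Roos bound for progressions* [2] reads as follows. Let $A$ be an arithmetic progression with step coprime to $n$, and let $B$ arise from such a progression by deleting fewer than $|A|$ terms. If $A+B\subseteq Z$, then $d\ge|A|+|B|$. It contains the BCH and HT bounds.

The *shifting bound* [3] is at most the largest $N$ for which there are $a_1,\dots,a_N$ and $b_1,\dots,b_N$ in $\mathbb Z_n$ with $a_i+b_j\in Z$ for $i<j$ and $a_j+b_j\notin Z$ for all $j$.

**Proposition 1.** Let $m\ne p$ be prime and let $S$ be a random pattern of density $\rho$. With high probability, uniformly in $p$, the following hold for all $\mu$ and all $n\ge3\mu$, where $r=\lceil\mu/m\rceil$.

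- (a) $\lceil\mu/d_\ell\rceil=O(r\log m)$.
- (b) The shifting bound for $Z$ is $O(r\log^3m)$.
- (c) The Roos bound for progressions in $Z$ is $O(r\log^6m)$.

*Proof.* (a) We adapt a counting idea of Golovnev, Regev and Weinstein [22]. Let $a\in\mathbb K^m$ be a nonzero word of weight $w\le\epsilon m/\log m$. Let $T=\{j\in\mathbb Z_m:a(\beta^j)\ne0\}$ and $h=|T|$.

The sequence $a(\beta^j)$ satisfies a recurrence of order $w$, and its $w\times w$ Hankel matrices are invertible. By averaging, some $2w$ consecutive terms contain exactly $\nu$ nonzero values with $1\le\nu\le2wh/m$. In particular, $h\ge(\log m)/(2\epsilon)$.

Fix $w$, these $2w$ positions, and the $\nu$ nonzero positions among them. There are $m^{O(\nu)}$ choices. Let $\Delta\ne0$ be the leading $w\times w$ Hankel determinant of these terms. By Cramer's rule, the $m$ numbers $\Delta^ma(\beta^j)$ are fixed polynomials of degree at most $wm+1$ in the $\nu$ values.

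Over any field, $m$ polynomials of degree at most $D$ in $\nu$ variables have at most $\binom{mD+\nu}{\nu}$ zero patterns [23]. So the number of possible sets $T$ of size $h$ is $\exp(O(\epsilon h))$. This is at most $\rho^{-h/2}$ if $\epsilon$ is small. Each such set lies in $S$ with probability $\rho^h$. Summing over $h$ shows that $d_\ell>\epsilon m/\log m$ with high probability.

(b) Let $L=\lceil C\log m\rceil$ with $C$ large. Suppose that $A,B\subseteq\mathbb Z_m$ have at least $L^3$ elements each. Take any $L$-subset $A'$ of $A$, and choose greedily $L$ elements of $B$ that give disjoint translates of $A'$. This produces a sumset of size $L^2$. So $S$ contains some such $A+B$ with probability at most $m^{2L}\rho^{L^2}=o(1)$. Assume from now on that it does not.

Let $A+B\subseteq Z$ in $\mathbb Z_n$, translated so that $0\in B$. Lift $A$ to $[0,\mu)$ and $B$ to $(-\mu,\mu)$. Since $n\ge3\mu$, the inclusion holds in the integers. Each of the two sets then has at most $r$ elements in any class modulo $m$. Thus
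$$\min(|A|,|B|)\le L^3r.\tag{7}$$
In a shifting configuration, the $a_i$ are distinct, and so are the $b_j$. Applying (7) to the first half of the $a_i$ and the second half of the $b_j$ gives $N\le2L^3r+1$.

(c) A progression with $2N-1$ terms is the sum of two progressions with $N$ terms. So (7) gives $|A|\le2L^3r$. For the same reason, a progression in $S$ with nonzero step has at most $2L^3$ terms.

Translate so that $B\subseteq Z$, and represent its step by an integer $\delta$ with $|\delta|\le n/2$. The set $B$ consists of at most $|A|$ unbroken runs. If $m\nmid\delta$ or $|\delta|\ge\mu$, each run has at most $2L^3$ terms, and so $|B|\le2L^3|A|$.

Otherwise, each passage of the progression through $[0,\mu-2]$ has at most $\lceil\mu/|\delta|\rceil\le r$ terms. Since $n\ge3\mu$, successive passages are separated by at least $\lceil\mu/|\delta|\rceil$ deleted terms. Hence $|B|\le r+|A|$. ∎

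For such patterns with $\mu\ge3m$, Theorem 4 therefore exceeds all three bounds by a power of $m$ in every characteristic. Outside its exceptional characteristics, Corollary 2 exceeds them by a factor $m/(\log m)^{O(1)}$.

## V. Conclusion and Outlook

The bound $\mu/d_\ell$ is the linear case of a bound that admits forms of every degree. For random patterns, outside finitely many characteristics, these forms give a distance within a polylogarithmic factor of the number of prescribed zeros. In a prescribed characteristic we proved a smaller, but still polynomial, gain.

We have not estimated the exceptional primes of Theorem 3, and we do not know whether Corollary 2 holds in a fixed characteristic. Efficient decoding up to half of the new bounds is also open.
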